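# Estimating the likelihood of arrest from police records without a correct model of crime reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrest rates computed from police records must be corrected for crimes that the police never hear of. Fogliato et al. (2023) make this correction with a victimization survey. They prove asymptotic normality when reporting follows a single logistic model, shared by the two sources and unaffected by variables missing from the survey. We keep their logistic model for arrest and replace the reporting assumptions by arbitrary known bounds on ratios of reporting probabilities. For every set of bounds and every configuration of covariates, we show that a modulus of continuity governs the finite-sample minimax error, up to a logarithmic factor in its argument. This factor cannot be removed in general. The model is not convex, and the proof rests on a new test based on a cubic polynomial of the outcomes. In regular cases the logarithm disappears and a one-step estimator is asymptotically normal. With $n$ police records, $m$ survey records and unrestricted reporting probabilities across $K$ categories, the optimal mean squared error has order $1/n+1/m+K/(nm)$. Under the original assumptions, the rate generically improves from $n^{-1/2}+m^{-1/2}$ to $n^{-1/2}$.

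## 1. Introduction

Research on deterrence and on disparities in policing needs the probability that a crime leads to an arrest. Police data give this probability only among reported crimes. Victimization surveys reveal how often crimes are reported, and the two sources have been combined since Blumstein and Cohen (1979).

Fogliato et al. (2023) carry out this combination at the level of incidents. They fit a logistic regression for reporting on the survey, and use its inverse fitted probabilities in an estimating equation for arrest on police records. Their most general result (Proposition 6) shows that the arrest coefficients are estimated with asymptotically normal error of order $n^{-1/2}+m^{-1/2}$. It assumes that

- (A.1) reporting is logistic in the survey covariates;
- (A.2) covariates seen only by the police have no further effect on reporting;
- (A.3) reporting probabilities agree in the two populations;
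- (A.4) the covariates are bounded;
- (A.5) arrest is logistic in the police covariates.

They caution that the reporting assumptions may fail, and they suggest nonparametric reporting models as future work.

In this paper, we determine how accurately the arrest coefficients can be estimated when A.1–A.3 are replaced by any collection of pairwise bounds on reporting probabilities. The original model is one such collection. Others express smoothness, monotonicity, unrestricted category effects, or imperfect agreement between the sources.

Our main result gives upper and lower bounds on the minimax error in terms of one quantity, which can be computed before any outcome is seen. It holds in finite samples and needs no overlap between the two covariate distributions. We then obtain asymptotic normality and explicit rates. These show that the survey's root-$m$ rate can survive with many more reporting categories than survey records. They also show that, under A.1–A.5, the survey size usually need not limit the rate.

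Section 2 reviews earlier work and Section 3 describes the data. Section 4 presents the model and the estimators, and Section 5 the results. Sections 6 and 7 cover limitations and open questions. Formal statements and proofs are in the Appendix.

## 2. Related work

Semiparametric methods for auxiliary data and dataset shift allow flexible first steps (Chen, Hong and Tarozzi, 2008; Qiu, Tchetgen Tchetgen and Dobriban, 2023). Their root-$n$ guarantees require overlap and sufficiently accurate nuisance estimates. We never estimate the reporting probabilities. For additive treatment effects, Zeng et al. (2024) obtain mean squared error $1/n+K/n^2$ with $K$ categories and a homogeneous effect. Gao and Han (2020) obtain Hölder rates, up to logarithms, by keeping only close matches. Our Proposition 5 is the counterpart of those rates in the present model, and it uses the same idea of close pairs.

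Our main result belongs to the literature on moduli of continuity (Donoho and Liu, 1991). Optimality for every design is known for convex classes with Gaussian errors (Armstrong and Kolesár, 2021). It is also known for convex sets of discrete distributions (Juditsky and Nemirovski, 2009; Goldenshluger, Juditsky and Nemirovski, 2015). Ishihara, Sawada and Yata (2025) study linear shrinkage estimators for binary outcomes with Lipschitz means.

These works use affine statistics, which are not enough here. If a police record and a survey record share a reporting probability, the product of their means is the likelihood of arrest. The means $(0.2,0.8)$ and $(0.8,0.2)$ both give $0.16$, while their midpoint gives $0.25$. No affine statistic separates these two values in expectation. Lemma 1 supplies a test for such nonconvex hypotheses, and to our knowledge it is new. We pass from tests to an estimator by the method of Birgé (2006).

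Pairwise bounds on selection probabilities are familiar from sensitivity analysis (Rosenbaum, 2002). The cross-products in our one-step estimator follow Mantel and Haenszel (1959) and work on multiplicative panel models (Chamberlain, 1992; Wooldridge, 1999). Lantz and Wenger (2019) compare co-offenders to study arrests. Identification through functional form, used in Proposition 4, is well known in selection models such as that of Heckman (1979).

## 3. Data

The police file $\mathcal P$ has $n$ records, one for each offender in a reported incident. Record $i$ has covariates $(X_i,Z_i)$ and arrest indicator $Y_i=A_i$. The survey file $\mathcal S$ has $m\ge0$ records. Record $j$ has covariates $Z_j$ and reporting indicator $Y_j=R_j$. We put $N=n+m\ge2$. In the application of Fogliato et al. (2023), $n$ is about 3.3 million and $m=11{,}145$.

We condition on the covariates of all records unless stated otherwise. We write $\pi_i\in(0,1]$ for the probability that an incident like that of record $i$ is reported. It need not be a function of $Z_i$.

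## 4. Methods

### 4.1. Setup

Let $\Lambda(t)=1/(1+e^{-t})$, $q(X;\theta)=\Lambda(\theta^TX)$ and $\pi(Z;\gamma)=\Lambda(\gamma^TZ)$. The parameter is $\beta=(\theta,\gamma)\in\mathbb R^d$. Departures from the logistic reporting model are measured by
$$u_i=\log\{\pi_i/\pi(Z_i;\gamma_0)\}.$$
We add a reference node $0$ with $u_0=0$, and put $\mathcal V=\{0\}\cup\mathcal P\cup\mathcal S$. One may also work *without a baseline*, by setting $\pi(Z;\gamma)\equiv1$ and $\beta=\theta$. We assume the following.

**B.1** The survey outcomes are mutually independent and independent of the police outcomes. The police outcomes have a dependency graph with all degrees less than $\Delta$. That is, disjoint sets of records with no edge between them are independent.

**B.2** $\mathbb EY_i=q(X_i;\theta_0)/\pi_i$ for $i\in\mathcal P$, and $\mathbb EY_j=\pi_j$ for $j\in\mathcal S$.

**B.3** $\beta_0$ lies in a known compact set $B$. All $X_i$, $Z_i$ and $\beta\in B$ have Euclidean norm at most $M$. All means lie in $[\epsilon,1-\epsilon']$, for known $0<\epsilon\le1/2$ and $0\le\epsilon'\le\epsilon$.

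**B.4** $u_i-u_j\le\rho_{ij}$ for all $i,j\in\mathcal V$, for known $\rho_{ij}\in[0,\infty]$.

B.2 follows from A.5, because unreported crimes lead to no arrest. Bounded covariates then give B.3 in the original model, with $\epsilon=\Lambda(-M^2)$ and $\epsilon'=0$.

B.1 allows co-offenders and unlinked repeat offenders. Its survey part holds for independent victimizations when selection is unrelated to reporting given the covariates. If units instead enter the survey independently with probabilities $1/w_j\ge1/\bar w$, keeping record $j$ with probability $w_j/\bar w$ yields such a sample.

B.4 replaces A.1–A.3, which correspond to $\rho\equiv0$. The bounds need not be symmetric. Without a baseline, one can take $\rho_{ij}=\|Z_i-Z_j\|^\alpha$ for smoothness, or $\rho_{ij}=0$ whenever $Z_i\preceq Z_j$ for monotonicity. One can also take $\rho_{ij}=0$ only within categories, or only within incidents. Unspecified bounds are infinite.

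### 4.2. The modulus of continuity

Put $x_0=\ell_0=0$, and define
$$
\begin{aligned}
x_i&=-\log\mathbb EY_i,&\ell_i(\beta)&=\log q(X_i;\theta)-\log\pi(Z_i;\gamma),&&i\in\mathcal P,\\
x_j&=\log\mathbb EY_j,&\ell_j(\beta)&=-\log\pi(Z_j;\gamma),&&j\in\mathcal S.
\end{aligned}
$$
Then $u=x+\ell(\beta_0)$. For $\eta\ge0$, let $\mathcal M(\beta,\eta)$ be the set of $x$ with $x_0=0$ whose means lie in $[\epsilon,1-\epsilon']$ and which satisfy
$$x_i+\ell_i(\beta)-x_j-\ell_j(\beta)\le\rho_{ij}+\eta\quad(i,j\in\mathcal V),\qquad x_i+\log q(X_i;\theta)\le\eta\quad(i\in\mathcal P).$$
At $\eta=0$ the last condition says $\pi_i\le1$, so $\mathcal M(\beta,0)$ is exactly the model at $\beta$.

Let $B_0$ be the compact set of $\beta\in B$ for which $\mathcal M(\beta,0)$ is nonempty. For any seminorm $\|\cdot\|_*$, such as the absolute value of one arrest coefficient, define
$$\omega(r,\eta)=\max\big\{\|\beta-\beta'\|_*:\ \beta,\beta'\in B_0,\ \operatorname{dist}(\mathcal M(\beta,\eta),\mathcal M(\beta',\eta))\le r\big\}.$$
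Here dist is the smallest Euclidean distance between two sets. We write $\omega(r)=\omega(r,0)$.

### 4.3. Estimation via tests

> **Algorithm 1** (mesh $\tau>0$)
>
> 1. Take a maximal $\tau$-separated set $\mathcal N\subset B_0$. Put $\mathcal C_\beta=\mathcal M(\beta,3M\tau)$ and $D(\beta,\beta')=\operatorname{dist}(\mathcal C_\beta,\mathcal C_{\beta'})$.
> 2. For each unordered pair in $\mathcal N$ with $D>0$, run the test of Lemma 1. The selected point *beats* the other.
> 3. Return $\hat\beta\in\mathcal N$ minimizing $\max\{D(\beta,\beta'):\beta'\text{ beats }\beta\}$, where $\max\emptyset=0$.

The algorithm uses neither the seminorm nor the dependency graph.

### 4.4. Estimation via pairs

A *pairing* $E$ is a set of $k$ pairs $(i,j)$ of distinct nodes in which each record appears at most once. Node $0$ may be repeated. Put $f_{ij}=\ell_i-\ell_j$. We call the pairing *regular*, with constants $\kappa>0$ and $b\ge0$, if

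**C.1** $k^{-1}\sum_E|f_{ij}(\beta)-f_{ij}(\beta')|\ge\kappa\|\beta-\beta'\|$ for all $\beta,\beta'\in B$;

**C.2** $k^{-1}\sum_E|x_i-x_j+f_{ij}(\beta)|\le b+4\eta$ for all $\beta\in B$, $\eta\ge0$ and $x\in\mathcal M(\beta,\eta)$.

By convention, set $R_i=1$ for $i\notin\mathcal S$ and $A_i=1$ for $i\notin\mathcal P$. Define
$$\psi_{ij}(\beta)=R_iA_je^{\ell_i(\beta)}-R_jA_ie^{\ell_j(\beta)},\qquad \Psi(\beta)=\frac1k\sum_E\psi_{ij}(\beta)\nabla f_{ij}(\beta).$$
For a police record $i$ and a survey record $j$ without a baseline, $\psi_{ij}$ is simply $q(X_i;\theta)-A_iR_j$. The one-step estimator is $\check\beta=\hat\beta-\dot\Psi(\hat\beta)^{-1}\Psi(\hat\beta)$, where $\dot\Psi$ is the Jacobian.

## 5. Results

### 5.1. Optimal accuracy for every design

Let $\mathcal R(t)$ be the infimum of the error bounds, in $\|\cdot\|_*$, that an estimator can guarantee with probability $1-e^{-t}$ throughout B.1–B.4. Our main result (Proposition 1) is that, for all covariates, all bounds $\rho$ and all $t\ge3$,
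$$\tfrac12\,\omega\big(\tfrac12\sqrt{\epsilon't}\big)\ \le\ \mathcal R(t)\ \le\ \omega\big(C\sqrt{\Delta(d\log N+t)}\big).\tag{1}$$
The constant $C$ depends only on $\epsilon$ and $M$, and the lower bound assumes $\epsilon'>0$. Algorithm 1 attains the upper bound. Since $\omega$ does not depend on the outcomes, this also gives finite-sample confidence intervals.

The term $\log N$ cannot be replaced by $o(\log N)$, even when $d=\Delta=1$ (Proposition 2). It disappears under a stability condition. Suppose that, for the Euclidean norm and some $L,\delta>0$,
$$\omega(r,\eta)\le L\{(1+r)\delta+\eta\}\quad\text{for all }r,\eta\ge0.\tag{2}$$
Then the error is of order at most $\delta$, with Gaussian tails.

### 5.2. Asymptotic normality

A regular pairing gives (2) with $\delta=k^{-1/2}+b$. If also $\sqrt k\,b\to0$ and the variance is nondegenerate, then $\check\beta$ is asymptotically normal at rate $\sqrt k$ (Proposition 3). Enlarging every bound by $\lambda$ replaces $b$ by $b+4\lambda$. So errors of a factor $e^\lambda$ in the reporting assumptions add $O(\lambda)$ to the error bound.

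The number of offenses can be estimated by $\sum_{\mathcal P}A_i/q(X_i;\hat\theta)$. At $\theta_0$, this sum has mean $\sum_{\mathcal P}1/\pi_i\ge n$, which is the Horvitz–Thompson total with the true reporting probabilities. Its terms are bounded and Lipschitz in $\theta$. Its error relative to that total is therefore $O_p(\|\hat\theta-\theta_0\|+\sqrt{\Delta/n})$.

### 5.3. Explicit rates

Propositions 4 and 5 give the precise conditions for the following three cases.

*The original model.* With $\rho\equiv0$ and $n\asymp m$, we recover root-$n$ normality. Suppose further that some covariate takes at least six values and has distinct nonzero coefficients in the two regressions. Under a support condition, the rate is then $n^{-1/2}$ for every $m$, including $m=0$.

*Multiple offenders.* Suppose nothing is known about reporting except that co-offenders share an incident. Under a similar condition, $k$ incidents with multiple offenders give the rate $k^{-1/2}$. None of A.1–A.3 is needed.

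*Nonparametric reporting.* Let log reporting probabilities be unrestricted across $K$ categories and $\alpha$-Hölder, $\alpha\le1$, in $p$ numeric covariates. The optimal rate is
$$\delta=\max\Big\{n^{-1/2},\ m^{-1/2},\ \big(K/(nm)\big)^{\alpha/(2\alpha+p)}\Big\}.\tag{3}$$
For $m\le n$, the rate $m^{-1/2}$ is therefore attainable exactly when $K=O(nm^{-p/(2\alpha)})$. With categorical covariates this allows $K\asymp n$. When $n\gg m$, almost all categories then contain no survey record.

Monotonicity can be handled in the same way. Suppose that $2k$ records form $Q$ increasing chains of even length, each alternating between the two files, and pair consecutive records. Along a chain of $2l$ records, $x+\ell(\beta)$ is bounded and its increments are at least $-\eta$. Their absolute values thus sum to at most $C+4l\eta$, and C.2 holds with $b=CQ/k$. Under C.1, the error is $O_p(k^{-1/2}+Q/k)$ with no smoothness at all.

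## 6. Limitations

We require a correct arrest model, as does Proposition 6 of Fogliato et al. (2023). Their Proposition 5 also covers the best logistic approximation to a misspecified arrest model, and their diagnostics suggest that this case matters. We do not treat it. Their theory also admits dependent, informative survey designs that B.1 excludes.

Our lower bounds are conditional on the covariates and use independent outcomes. We claim optimality neither for the constants nor for the dependence on $d$ and $\Delta$. The bounds $\rho$ must be supplied by the analyst. Algorithm 1 uses $N^{O(d)}$ tests with very conservative constants, and we have not applied it to data. Finally, the results that need no survey rely on the curvature of the logistic function, so $\kappa$ may be small.

## 7. Discussion

Estimating the likelihood of arrest does not require estimating the likelihood of reporting. Comparisons between records suffice, and (1) says what any given set of comparisons is worth. Two questions remain open. One is whether (1) can be attained in time polynomial in $d$. The other is whether it extends to constraints on three or more records, such as higher-order smoothness.

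## Appendix: Details and Proofs

### A.1. Testing

**Lemma 1.** *Let $\mathcal C,\mathcal C'\subset\{x\in\mathbb R^{\mathcal V}:x_0=0\}$ be nonempty sets, each defined by inequalities of the form $x_i-x_j\le b_{ij}$. Suppose that all their means lie in $[\epsilon,1]$ and that $D=\operatorname{dist}(\mathcal C,\mathcal C')>0$. Under B.1, there is a test between $\mathcal C$ and $\mathcal C'$ whose error probability at every point of either set is at most $2\exp(-c_0D^2/\Delta)$, where $c_0=2^{-13}\epsilon^{12}$.*

*Proof.* **Step 1: cycles.** Let $\bar x\in\mathcal C$ and $\bar x'\in\mathcal C'$ be a closest pair, and put $h=\bar x'-\bar x$. Let $\tilde h$ equal $h$ except that $\tilde h_0=-\sum_{i\ne0}h_i$.

The point $\bar x$ maximizes $h^Tx$ over $\mathcal C$. By linear programming duality, $\tilde h=\sum\lambda_{ij}(\mathbf e_i-\mathbf e_j)$, where $\lambda\ge0$ is supported on inequalities active at $\bar x$. Coordinate $0$ agrees because both sides sum to zero.

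Thus $\lambda$ is a flow with net outflows $\tilde h$. Decompose it into cycles, which we discard, and paths from $\{\tilde h>0\}$ to $\{\tilde h<0\}$. Replace each path by a single *red* edge with the same weight. Write $z=x-\bar x$. Adding the active inequalities along a path gives
$$z_i\le z_j\quad\text{for each red edge }i\to j\text{ and each }x\in\mathcal C.\tag{4}$$
The same argument for $\bar x'$ and $-\tilde h$ gives *blue* edges from $\{\tilde h<0\}$ to $\{\tilde h>0\}$, with
$$z_i-z_j\le h_i-h_j=-|h_i|-|h_j|\quad\text{for each blue edge }i\to j\text{ and each }x\in\mathcal C'.\tag{5}$$

The red and blue edges together form a circulation. Decompose it into weighted simple cycles. Colors alternate along each cycle, and the cycles through a record $i$ have total weight $|h_i|$.

**Step 2: arcs.** Cut each cycle at its survey nodes. This produces arcs $\sigma$ from a survey node $s$ to a survey node $s'$, possibly equal, with no survey node inside. A cycle with no survey node is kept whole and called a *free* arc. Each arc inherits the weight $w_\sigma$ of its cycle.

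Let $x$ be the true point and put $y_i=e^{-z_i}\in[\epsilon,1/\epsilon]$. Summing over the edges $i\to j$ of an arc, define
$$I(y)=\sum_{\rm red}(y_i-y_j),\qquad J(y)=\sum_{\rm blue}(y_i-y_j),\qquad g=\sum_{\rm blue}(|h_i|+|h_j|).$$
Then $I+J=y_s-y_{s'}$, and $I+J=0$ on a free arc. By (4), $I\ge0$ under $\mathcal C$. By (5) and $e^a-1\ge a$, we have $J\ge\epsilon g$ under $\mathcal C'$. Each node of a cycle lies on exactly one of its blue edges, so
$$\sum_\sigma w_\sigma g_\sigma=D^2.\tag{6}$$

On an arc that is not free, write $I(y)=\iota y_s-\iota'y_{s'}+I^\circ(y)$. Here $\iota,\iota'\in\{0,1\}$ indicate whether the first and last edges are red, and $I^\circ$ contains each interior node once, with coefficient $\pm1$. Call the arc *long* if $g>6\epsilon^{-2}$, and *short* otherwise.

**Step 3: the statistic.** Put $U_0=1$, $U_i=Y_ie^{\bar x_i}$ for $i\in\mathcal P$, and $W_j=Y_je^{-\bar x_j}$ for $j\in\mathcal S$. These variables lie in $[0,1/\epsilon]$, with $\mathbb EU_i=y_i$ and $\mathbb EW_j=1/y_j$. Let $T=\sum_\sigma w_\sigma T_\sigma$, where
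$$
T_\sigma=\begin{cases}
I(U)&\text{free},\\
I^\circ(U)+1/\epsilon&\text{long},\\
W_sW_{s'}I^\circ(U)+\iota W_{s'}-\iota'W_s&\text{short},\ s\ne s',\\
W_sI^\circ(U)+\iota-\iota'&\text{short},\ s=s'.
\end{cases}
$$
The test selects $\mathcal C$ if $T>-\epsilon^3D^2/2$, and $\mathcal C'$ otherwise.

Let $\bar T_\sigma$ and $\bar T$ denote conditional means given the survey outcomes. On a short arc, $\bar T_\sigma=\Pi I(y)+\xi$, where
$$
\begin{aligned}
\Pi&=W_sW_{s'},&\xi&=\iota W_{s'}(1-W_sy_s)-\iota'W_s(1-W_{s'}y_{s'})&&\text{if }s\ne s',\\
\Pi&=W_s,&\xi&=(\iota-\iota')(1-W_sy_s)&&\text{if }s=s'.
\end{aligned}
$$
Note that $W_jy_j=Y_j/\mathbb EY_j\in[0,1/\epsilon]$. In both cases,
$$\mathbb E\xi=0,\quad|\xi|\le2\epsilon^{-2},\quad0\le\Pi\le\epsilon^{-2},\quad\mathbb E\Pi\ge\epsilon^2,\quad(y_s-y_{s'})\,\mathbb E\Pi=\frac1{y_{s'}}-\frac1{y_s}.$$

**Step 4: separation.** Under $\mathcal C$, we have $\bar T_\sigma\ge0$ on free and long arcs, and $\bar T_\sigma\ge\xi_\sigma$ on short arcs. Hence $\bar T\ge F:=\sum_{\rm short}w_\sigma\xi_\sigma$, and $\mathbb EF=0$.

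Under $\mathcal C'$, we have $\bar T_\sigma\le F'_\sigma$ with the following choices.

- On a free arc, take $F'_\sigma=-\epsilon g$.
- On a long arc, $I^\circ(y)=(1-\iota)y_s-(1-\iota')y_{s'}-J\le1/\epsilon-\epsilon g$. Take $F'_\sigma=2/\epsilon-\epsilon g$, which is at most $-1/\epsilon-\epsilon g/2$.
- On a short arc, take $F'_\sigma=\Pi(y_s-y_{s'}-\epsilon g)+\xi$. Then $|F'_\sigma|\le8\epsilon^{-3}$.

In every case $\mathbb EF'_\sigma\le1/y_{s'}-1/y_s-\epsilon^3g$, with the first two terms absent on free arcs. Those terms cancel around each cycle. By (6), $F'=\sum w_\sigma F'_\sigma$ satisfies $\bar T\le F'$ and $\mathbb EF'\le-\epsilon^3D^2$.

**Step 5: concentration.** Put $a=\epsilon^3D^2/4$. Only short arcs contribute random terms to $F$ and $F'$. The arcs with endpoint $j$ have total weight at most $2|h_j|$. Changing $Y_j$ therefore changes $F$ or $F'$ by at most $32\epsilon^{-3}|h_j|$. By McDiarmid's inequality, a one-sided deviation of size $a$ from the mean has probability at most $\exp(-c_0D^2)$.

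Given the survey outcomes, $T-\bar T=\sum_{\mathcal P}c_i(Y_i-\mathbb EY_i)$ with $|c_i|\le\epsilon^{-3}|h_i|$. As in Janson (2004), color the dependency graph to split $\mathcal P$ into $\Delta$ sets, each consisting of independent outcomes. Hölder's inequality and Hoeffding's lemma bound the moment generating function at $\lambda$ by $\exp(\Delta\lambda^2\sum c_i^2/8)$. A one-sided deviation of size $a$ thus has probability at most $\exp\{-\epsilon^{12}D^2/(8\Delta)\}$.

Under either hypothesis, an error requires one of these two deviations. ∎

### A.2. Estimation for every design

Each $\ell_i$ is $\sqrt2M$-Lipschitz and each $\log q(X_i;\cdot)$ is $M$-Lipschitz. Hence
$$\mathcal M(\beta,\eta)\subset\mathcal M(\beta',\eta+3M\|\beta-\beta'\|).\tag{7}$$
Since $x_0=0$, every constraint defining these sets has the form required by Lemma 1.

**Proposition 1.** *Assume B.1–B.4.*

*(a) Take $\tau=(12MN^{3/2})^{-1}$. There is $C=C(\epsilon,M)$ such that, for every seminorm and every $t>0$,*
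$$\mathbb P\Big\{\|\hat\beta-\beta_0\|_*>\omega\big(C\sqrt{\Delta(d\log N+t)}\big)\Big\}\le e^{-t}.$$

*(b) Suppose that (2) holds, and take $\tau=\delta$. There is $C=C(\epsilon,M,L,d,\Delta)$ such that $\mathbb P\{\|\hat\beta-\beta_0\|>C\delta\sqrt{1+t}\}\le e^{-t}$ for every $t>0$.*

*(c) Suppose that $\epsilon'>0$. For every estimator $\tilde\beta$ and every $r\ge0$, some point of the model with independent outcomes satisfies*
$$\mathbb P\{\|\tilde\beta-\beta_0\|_*\ge\omega(r)/2\}\ge\tfrac14e^{-2r^2/\epsilon'}.$$

*Parts (a) and (c), with $r=\sqrt{\epsilon't}/2$, give (1).*

*Proof.* Choose $\beta_*\in\mathcal N$ within $\tau$ of $\beta_0$. By (7), the true $x$ lies in $\mathcal C_{\beta_*}$, and $\mathcal C_{\beta_*}\subset\mathcal M(\beta_0,6M\tau)$.

Suppose that no $\beta$ with $D(\beta_*,\beta)>r$ beats $\beta_*$. Then the criterion in Algorithm 1 is at most $r$ at $\beta_*$, and hence also at $\hat\beta$. Either $D(\hat\beta,\beta_*)=0$ or one of these two points beats the other, so $D(\hat\beta,\beta_*)\le r$. Lemma 1 now gives
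$$\mathbb P\{\|\hat\beta-\beta_0\|_*>\omega(r,6M\tau)\}\le2\sum_{\beta\in\mathcal N:\,D(\beta_*,\beta)>r}e^{-c_0D(\beta_*,\beta)^2/\Delta}.\tag{8}$$

(a) We first show that, for $\beta\in B_0$, every $x\in\mathcal M(\beta,\eta)$ is within $N^{3/2}\eta$ of $\mathcal M(\beta,0)$. Write the latter set as $\{x_i-x_j\le b_{ij}\}$. Let $\bar b_{ij}$ be the shortest path length from $i$ to $j$ for the edge lengths $b_{ij}$, with $\bar b_{ii}=0$. The set is nonempty, so there are no negative cycles and shortest paths need at most $N$ edges. Therefore $x_i-x_j\le\bar b_{ij}+N\eta$.

Put $v_i=\min_j(x_j+\bar b_{ij})$. Then $v_i-v_j\le\bar b_{ij}$ and $x_i-N\eta\le v_i\le x_i$. The vector $(v_i-v_0)_i$ thus lies in $\mathcal M(\beta,0)$ and differs from $x$ by at most $N\eta$ in each coordinate. This proves the claim.

With our mesh it follows that $\omega(r,6M\tau)\le\omega(r+1)$. A volume comparison gives $|\mathcal N|\le(1+24M^2N^{3/2})^d$. Take $r^2=\Delta\{t+\log(2|\mathcal N|)\}/c_0$ in (8).

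(b) By (2), the net points with $D(\beta_*,\beta)\le r$ lie within $L(1+r+3M)\delta$ of $\beta_*$. There are at most $\{1+2L(1+r+3M)\}^d$ of them. The right side of (8) is therefore at most
$$2\sum_{l\ge0}\{1+2L(2+r+l+3M)\}^d\,e^{-c_0(r+l)^2/\Delta}.$$
This is at most $e^{-t}$ when $r$ is a sufficiently large multiple of $\sqrt{1+t}$. Finally, $\omega(r,6M\delta)\le L(1+r+6M)\delta$.

(c) By compactness, some $x\in\mathcal M(\beta,0)$ and $x'\in\mathcal M(\beta',0)$ attain $\omega(r)$. Their means satisfy $|\mu_i-\mu_i'|\le|x_i-x_i'|$. The Kullback–Leibler divergence between the two product laws obeys
$$\mathrm{KL}\le\sum_i\frac{(\mu_i-\mu'_i)^2}{\mu_i'(1-\mu_i')}\le\frac{2r^2}{\epsilon'}.$$
Every test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects whichever of $\beta,\beta'$ is closer to $\tilde\beta$. ∎

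**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For each $\zeta\in(0,0.1]$, there are models with arbitrarily large $N$, $d=\Delta=1$, $M=2$ and $\epsilon=\epsilon'=0.05$ in which $\omega(c\sqrt{\log N})\le\zeta$. Yet every estimator errs by at least $1/2$ with probability at least $1/3$ at some point of the model.*

*Proof.* Use no survey and no baseline, and let $B=\{0\}\cup[1,1+\zeta]$. The function $F(t)=\log\{\Lambda(2t)/\Lambda(t)\}$ vanishes at $0$ and is positive for $t>0$. It has a unique, nondegenerate maximum at $t_*=\log(1+\sqrt2)$. So there are absolute constants $c_1,c_2>0$ such that
$$c_1(s-s')^2\le G(s,s'):=F(t_*)-F(t_*s/s')\le c_2(s-s')^2,\qquad s,s'\in[1,1.1].$$

For large $K$, put $s_l=1+l\zeta/K$ and $v=2c_2(\zeta/K)^2$. Block $l\in\{1,\dots,K\}$ consists of $n_0$ pairs $(i,j)$ with $X_i=2t_*/s_l$ and $X_j=t_*/s_l$. Within each pair, impose
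$$0\le u_i-u_j=x_i-x_j+F(\theta t_*/s_l)\le F(t_*)-v.$$
At $\theta=0$, every pair has $x_i-x_j\ge0$. At $\theta\ge1$, every pair in the block with $s_l$ nearest to $\theta$ has $x_i-x_j\le-v/2$. Hence $\omega(r)\le\zeta$ whenever $r^2<n_0v^2/8$.

Let $P_0$ have $\theta=0$ and all means equal to $0.9$. For $a=1,\dots,K$, let $P_a$ have $\theta=s_a$, and multiply the first mean of each pair in block $l$ by $\exp\{(v-G(s_a,s_l))_+\}$. These laws belong to the model for large $K$. Indeed, under $P_a$ we have $u_i-u_j=F(t_*)-\max(G,v)$, and always $q\le\Lambda(2.2t_*)<0.9$.

The law $P_a$ differs from $P_0$ only in blocks with $|l-a|\le c_3:=\sqrt{2c_2/c_1}$. Let $L_a=dP_a/dP_0$. Then $\mathbb E_0L_aL_{a'}=1$ if $|a-a'|>2c_3$. Otherwise $\mathbb E_0L_aL_{a'}\le\exp(c_4n_0v^2)$, with $c_4$ absolute.

Take $n_0=\lfloor\log K/(2c_4v^2)\rfloor$. The $\chi^2$ divergence of $K^{-1}\sum_aP_a$ from $P_0$ is then at most $(4c_3+1)K^{-1/2}$. So every test of $\theta=0$ against $\theta\ge1$ has maximal error probability at least $1/2-o(1)$. Finally, $N=2Kn_0\le K^6$ for large $K$, so $n_0v^2/8>c^2\log N$ for an absolute $c>0$. ∎

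### A.3. Asymptotic normality

For $e=(i,j)\in E$, put $g_e=\psi_{ij}\nabla f_{ij}$. Write $e\sim e'$ if the two pairs are equal or contain adjacent police records. Define
$$\Xi=k\operatorname{Var}\Psi(\beta_0),\qquad\hat\Xi=\frac1k\sum_{e\sim e'}g_e(\hat\beta)g_{e'}(\hat\beta)^T,\qquad\hat\Sigma=\dot\Psi(\hat\beta)^{-1}\hat\Xi\,\dot\Psi(\hat\beta)^{-T}.$$
Only this variance estimate requires knowledge of the dependency graph.

**Proposition 3.** *Assume B.1–B.4, C.1 and C.2. Then (2) holds with $\delta=k^{-1/2}+b$ and $L=8/\kappa$.*

*Take $\tau=\delta$, and keep $d,M,\epsilon,\Delta,\kappa,B$ and $\beta_0\in\operatorname{Int}B$ fixed. Suppose that $k\to\infty$, $\sqrt k\,b\to0$, and the smallest eigenvalue of $\Xi$ stays away from zero. Then*
$$\sqrt k\,\hat\Sigma^{-1/2}(\check\beta-\beta_0)\overset d\to N(0,I_d).$$

*Proof.* Let $x\in\mathcal M(\beta,\eta)$ and $x'\in\mathcal M(\beta',\eta)$ satisfy $\|x-x'\|\le r$. By C.1, C.2 and Cauchy–Schwarz,
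$$\kappa\|\beta-\beta'\|\le2b+8\eta+\frac1k\sum_E\big(|x_i-x_i'|+|x_j-x_j'|\big)\le2b+8\eta+r\sqrt{2/k}.$$
This gives (2). Under the remaining conditions, Proposition 1(b) yields $\hat\beta-\beta_0=O_p(k^{-1/2})$.

The variables $R_i$ and $A_j$ are always independent, and $\mathbb ER_i=e^{x_i}\mathbb EA_i$. The $u_i$ are uniformly bounded. Therefore, at $\beta_0$,
$$\mathbb E\psi_{ij}=\mathbb EA_i\,\mathbb EA_j\,(e^{u_i}-e^{u_j}),\qquad\mathbb E\nabla\psi_{ij}=v_{ij}\nabla f_{ij}+O(|u_i-u_j|),$$
where $v_{ij}=\mathbb EA_i\,\mathbb EA_j\,e^{u_i}$ is bounded away from zero. By C.2,
$$\mathbb E\Psi(\beta_0)=O(b),\qquad\mathbb E\dot\Psi(\beta_0)=H+O(b),\qquad H:=\frac1k\sum_Ev_{ij}\nabla f_{ij}\nabla f_{ij}^T.$$
Taking directional derivatives in C.1 at $\beta_0$ gives $k^{-1}\sum_E\nabla f_{ij}\nabla f_{ij}^T\succeq\kappa^2I_d$. So $H^{-1}$ is bounded.

The $g_e$ and their first two derivatives are uniformly bounded on $\{\|\beta\|\le M\}$. The relation $\sim$ defines a dependency graph for them with degrees less than $2\Delta$. Chebyshev's inequality gives $\dot\Psi(\hat\beta)=H+o_p(1)$ and $\Psi(\beta_0)=O_p(k^{-1/2})$. A Taylor expansion then yields
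$$\sqrt k(\check\beta-\beta_0)=-H^{-1}\sqrt k\,\{\Psi(\beta_0)-\mathbb E\Psi(\beta_0)\}+o_p(1).$$
A sum of $k$ uniformly bounded variables, with a dependency graph of bounded degree and variance of order $k$, is asymptotically normal after standardization (Janson, 1988, Theorem 2). Apply this to linear combinations, along subsequences on which $H$ and $\Xi$ converge.

Finally, $\hat\Xi$ evaluated at $\beta_0$ has mean $\Xi+O(b)$ and entrywise variance $O(1/k)$. Replacing $\beta_0$ by $\hat\beta$ changes it by $o_p(1)$. Thus $\hat\Sigma-H^{-1}\Xi H^{-1}=o_p(1)$, and Slutsky's lemma completes the proof. ∎

### A.4. Explicit rates

The derivative of $\log\Lambda$ is at least $\Lambda(-M^2)$ on $[-M^2,M^2]$. So, for $\theta\ne\theta'$,
$$|\log q(X;\theta)-\log q(X;\theta')|\ge\Lambda(-M^2)\,\frac{\{X^T(\theta-\theta')\}^2}{M\|\theta-\theta'\|}.\tag{9}$$

In the next statement, $\mathcal T$ is a set of at least six real numbers, and $\theta_1,\gamma_1$ are the coefficients of the first covariate.

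**Proposition 4.** *Fix $B$ and $M$. In each case below, the pairing is eventually regular, with $b=0$ and a fixed $\kappa>0$.*

*(a) $\rho\equiv0$ and every record is paired with node $0$. We have $n\asymp m$, and the smallest eigenvalues of $n^{-1}\sum_{\mathcal P}X_iX_i^T$ and $m^{-1}\sum_{\mathcal S}Z_jZ_j^T$ stay away from zero.*

*(b) $\rho\equiv0$, $m$ is arbitrary, and every police record is paired with node $0$. We have $\theta_1\gamma_1(\theta_1-\gamma_1)\ne0$ on $B$. The empirical law of $(X_i,Z_i)$ has a weak limit whose support contains $((t,w),(t,w'))$ for all $t\in\mathcal T$ and all $(w,w')$ in some set. The vectors $w$ in this set span their space, and so do the vectors $w'$.*

*(c) There is no baseline, $\rho_{ij}=0$ within incidents, and one pair of co-offenders is taken from each of $k$ incidents. We have $\theta_1\ne0$ on $B$. The empirical law of $(X_i,X_j)$ has a weak limit whose support contains $((t,w),(t',w))$ for all $t\in\mathcal T$, a fixed $t'$, and all $w$ in a spanning set.*

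*Proof.* C.2 is immediate in all three cases.

In (a), inequality (9) and its analogue for $\gamma$ show that the survey average in C.1 is at least $c\|\gamma-\gamma'\|$. The police average is nonnegative and at least $c\|\theta-\theta'\|-M\|\gamma-\gamma'\|$. Adding a small multiple of the second bound to the first proves C.1.

Suppose that C.1 fails in (b) or (c). Along a subsequence there are $\beta_n\ne\beta_n'$ for which the average of $|f_{ij}(\beta_n)-f_{ij}(\beta_n')|/\|\beta_n-\beta_n'\|$ tends to zero. We may assume that $\beta_n\to\beta$, $\beta_n'\to\beta'$, and their normalized difference tends to a unit vector $v$. The quotients converge uniformly in the covariates. So one of two things holds on the limiting support: either $f(\beta)=f(\beta')$ with $\beta\ne\beta'$, or $v^T\nabla f(\beta)=0$.

We use a classical fact (Pólya and Szegő, 1976, Part V). If the $a_l$ are distinct reals and the $P_l$ are nonzero real polynomials, then $\sum_lP_l(t)e^{a_lt}$ has fewer than $\sum_l(1+\deg P_l)$ real zeros. In each identity below this count is at most six. An identity on $\mathcal T$ therefore holds coefficient by coefficient.

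In (b), fix $(w,w')$. The first alternative reads
$$(1+\mu e^{-\gamma_1t})(1+\nu'e^{-\theta_1't})=(1+\mu'e^{-\gamma_1't})(1+\nu e^{-\theta_1t}).$$
Here $\mu=e^{-\gamma_{-1}^Tw'}$ and $\nu=e^{-\theta_{-1}^Tw}$, the subscript $-1$ omits the first coordinate, and $\mu',\nu'$ correspond to $\beta'$. The two leading terms $1$ cancel, which leaves six terms.

A product $(1+\mu e^{at})(1+\nu e^{a't})$ with $\mu,\nu>0$ and $a,a'\ne0$ determines its factors up to order:

- If $a$ and $a'$ have opposite signs, they are the extreme exponents.
- If they are distinct and have the same sign, they are the two nonzero exponents nearest zero.
- If they are equal, the product has only two nonzero exponents and determines $\mu+\nu$ and $\mu\nu$.

Since $\gamma_1\ne\theta_1$, we get $(\gamma_1,\mu)=(\gamma_1',\mu')$ and $(\theta_1,\nu)=(\theta_1',\nu')$. The spanning conditions give $\beta=\beta'$, a contradiction.

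With $v=(v_\theta,v_\gamma)$, the second alternative reads
$$v_\theta^TX\,(1+e^{\gamma^TZ})=v_\gamma^TZ\,(1+e^{\theta^TX}).$$
The exponents $0,\gamma_1,\theta_1$ are distinct. So $v_\theta^TX=v_\gamma^TZ=0$ for all $t$ and all $(w,w')$ in the set, and $v=0$. This is again a contradiction.

In (c), fix $w$. The two alternatives read
$$1+\nu'e^{-\theta_1't}=c\,(1+\nu e^{-\theta_1t})\qquad\text{and}\qquad v^TX=c\,(1+e^{\theta^TX}),$$
where $X=(t,w)$ and $c$ does not depend on $t$. The first forces $c=1$ and then $\theta=\theta'$. The second forces $c=0$ and then $v=0$. ∎

**Proposition 5.** *Let $Z$ consist of a category in $\{1,\dots,K\}$ and a vector $V\in[0,1]^p$, with $p\ge0$. Use no baseline, and put $\rho_{ij}=\|V_i-V_j\|_\infty^\alpha$ within categories, where $0<\alpha\le1$. Let the covariates of the two files be independent i.i.d. samples. Suppose that both densities of $Z$, relative to the uniform law, lie in $[1/C_0,C_0]$, and that $\mathbb EXX^T\succeq I_d/C_0$. Keep $B$ and all constants other than $n,m,K$ fixed, and let $\delta$ in (3) tend to zero.*

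*(a) With probability tending to one, there is a regular pairing with $k\asymp\delta^{-2}$, $b\le\delta$ and fixed $\kappa$. On this event, the conditional minimax mean squared error is $O(\delta^2)$. If $p=0$, or if the last term in (3) is $o(\delta)$, one can take $b=o(\delta)$, as Proposition 3 requires.*

*(b) Suppose also that $\epsilon'>0$ and that $X$ is a function of $Z$ which is $C_0$-Lipschitz in $V$. Suppose that, for some fixed $\theta\in\operatorname{Int}B$ and constant $\bar\pi$, both $\bar\pi$ and all values $q(X;\theta)/\bar\pi$ lie in a fixed compact subinterval of $(\epsilon,1-\epsilon')$. Then for each $\zeta>0$ there is $c>0$ such that, eventually, the conditional minimax mean squared error is at least $c\delta^2$ with probability at least $1-\zeta$.*

*Proof.* (a) By (3), $nm\delta^2\ge\max(n,m,K\delta^{-p/\alpha})$. Divide each category into cubes of side $1/\lceil\delta^{-1/\alpha}\rceil$. This gives $O(nm\delta^2)$ cells. Split the cells evenly by giving the records independent uniform labels. We obtain $K'\asymp nm\delta^2$ bins, and we can arrange that $K'\ge2C_0\max(n,m)$.

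Form a pair in each bin that holds exactly one record from each file. Then C.2 holds with $b=\delta$, and with $b=0$ if $p=0$.

Given its covariates and label, a police record is paired with probability of exact order $m/K'$. Put $S=\sum_EX_iX_i^T$. It follows that $\mathbb Ek\asymp\delta^{-2}$ and $\mathbb ES\succeq c\delta^{-2}I_d$.

Resampling one police record changes $k$ and $S$ by $O(1)$. It changes them only if its old or new bin holds a survey record, which has probability $O(m/K')$. The same is true with the files exchanged. By the Efron–Stein inequality, $k$ and the entries of $S$ have variance $O(nm/K')=O(\delta^{-2})$.

So, with probability tending to one, $k\asymp\delta^{-2}$ and $S\succeq c'kI_d$. Inequality (9) gives C.1, and Propositions 3 and 1(b) give the risk bound.

If the last term in (3) is $o(\delta)$, then $K\delta^{-p/\alpha}=o(nm\delta^2)$. Cubes of some side $o(\delta^{1/\alpha})$ then still give $O(nm\delta^2)$ cells, and $b=o(\delta)$.

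(b) Take $\|\theta'-\theta\|=a\delta$ for a small constant $a>0$. Put
$$g(z)=\log q(X(z);\theta')-\log q(X(z);\theta).$$
Then $|g|\le Ma\delta$, and $g$ is $O(a\delta)$-Lipschitz for the extended metric $\rho$. Let $\varphi$ take values in $[0,1]$ and be $\delta^{-1}$-Lipschitz for $\rho$. For small $a$, the product $g\varphi$ is $1$-Lipschitz.

Hence $\theta$ with reporting probability $\bar\pi$, and $\theta'$ with reporting probability $\bar\pi e^{g\varphi}$, both belong to the model. Their vectors $x$ differ by $g\varphi$ on survey records and by $g(\varphi-1)$ on police records. We choose $\varphi$ according to the largest term in (3).

- If $\delta=n^{-1/2}$, take $\varphi=0$. At most $n=\delta^{-2}$ coordinates differ.
- If $\delta=m^{-1/2}$, take $\varphi=1$. At most $m=\delta^{-2}$ coordinates differ.
- Otherwise take $\varphi(z)=\min\{1,\min_{j\in\mathcal S}\rho(z,Z_j)/\delta\}$. Only police records within $\rho$-distance $\delta$ of a survey record differ. Their expected number is $O(nm\delta^{p/\alpha}/K)=O(\delta^{-2})$.

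By Markov's inequality, there is $r=r(\zeta)$ such that $\omega(r)\ge a\delta$ with probability at least $1-\zeta$. Proposition 1(c) finishes the proof. ∎
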